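# A sharp convergence radius of the Douglas–Rachford method for "strongly + weakly" convex feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Douglas–Rachford method for two intersecting sets in Euclidean space, one strongly convex with radius $r$ and the other weakly convex with radius $R$. The method is unrelaxed and projects onto the weakly convex set first. For $r\le R$ we prove that it converges, and that its projected iterates converge to a common point, from every starting point at distance less than $\rho_*R$ from the intersection. Here $\rho_*=0.5748\ldots$ is an explicit algebraic number, and no transversality or error bound is assumed. Planar examples with $r=R$ show that $\rho_*$ cannot be increased. For each $r>R$, there is a pair of sets in $\mathbb R^5$ with nonconstant periodic orbits arbitrarily close to the intersection. From the same starting points, we obtain a best-iterate rate of asymptotic regularity for $r\le R$, and linear convergence whenever $r<R$ and the solution is not unique.

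**Key words.** Douglas–Rachford method, feasibility problem, strongly convex set, weakly convex set, Lyapunov function, convergence rate

**AMS subject classifications.** 47H09, 49J52, 65K10, 90C26

## 1. Introduction.

The subject of this paper is the feasibility problem

$$\text{find } x\in A\cap B, \tag{1.1}$$

where $A,B\subset\mathbb R^n$ have a common point, $A$ is strongly convex with radius $r$ (see Definition 2.1), and $B$ is weakly convex with radius $R$ (see Definition 2.2). Typically $A$ expresses data fidelity and $B$ a nonconvex structure. For example, an ellipsoid $\{x:\|Mx-b\|\le\sigma\}$ with $M$ invertible is strongly convex with radius $\sigma\|M\|\|M^{-1}\|^2$. The magnitude constraint $\{x\in\mathbb C^m:|x_i|=b_i\ \forall i\}$ of phase retrieval, with all $b_i>0$, is weakly convex with radius $\min_i b_i$. The matrices with orthonormal columns form a weakly convex set with radius $1$ in the Frobenius norm.

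Applied to (1.1), the Douglas–Rachford splitting method (DRSM) [15] uses only the projections $P_A$ and $P_B$:

$$x_k=P_Bz_k,\qquad y_k=P_A(2x_k-z_k),\qquad z_{k+1}=Tz_k:=z_k+y_k-x_k. \tag{1.2}$$

Guo, Han, and Yuan [12] analyzed the DRSM for minimizing $f+g$, where $f$ is strongly convex with constant $\beta$ and $g$ is weakly convex with constant $\omega<\beta$. They proved Fejér monotonicity and convergence for a sufficiently small proximal parameter $\lambda$, without the smoothness required in [5]. Dao and Phan [8] extended this to operators, and the exact parameter region of a convex variant with two step sizes was found in [16].

Strong and weak convexity have been defined for sets as well as functions since the work of Vial [19]. It is therefore natural to ask whether the strong convexity of one *set* can compensate for the nonconvexity of another in the DRSM. The results for functions do not answer this. The indicator function of a nonconvex set is never weakly convex, and that of a set with two or more points is never strongly convex. Moreover, (1.2) has no parameter that could be made small. The products $\lambda\omega$ and $\lambda\beta$ are in effect replaced by $\|z_k-x_k\|/R$ and $\|2x_k-z_k-y_k\|/r$, which the iteration itself determines. Fejér monotonicity also fails (see Remark 4.1).

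We answer the question for the scheme (1.2). Put

$$\gamma:=\frac{\sqrt5-1}{2},\qquad \theta_*:=\sqrt{1-\gamma^{1/3}},\qquad \rho_*:=\sqrt{3\theta_*^2-2\theta_*^3}=0.5748\ldots. \tag{1.3}$$

If $r\le R$ and $d(z_0,A\cap B)<\rho_*R$, then $\{z_k\}$ converges and $\{x_k\}$ converges to a solution of (1.1) (Theorem 4.2). The sets may be nonsmooth and may be tangent to each other. No positive constant can take the place of $\rho_*$ when $r>R$ (Theorem 3.1), and no larger constant works for the class $r\le R$ (Theorem 3.2).

The closest results for sets are those of Hesse and Luke [13] and Phan [17]. They give local linear convergence for super-regular sets under transversality, in [17] possibly relative to the affine hull. Their class of sets is larger than ours, but the guaranteed neighborhood depends on regularity constants of the intersection and shrinks as these degenerate; see [17, Remark 4.4]. Local convergence for finite unions of convex sets is proved in [4]. Nonlocal results are known for special configurations: a sphere and a line [6, 7], a half-space and a closed set [1], and a hyperplane and a graph [9]. The analyses in [14, 18] need one smooth function, and that in [2] needs locally Lipschitz functions and vanishing step sizes, so they do not cover (1.2). Strong convexity has also been played against the weak convexity of a set for the gradient projection method [3].

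As in [6, 9], our proof rests on a Lyapunov function. Like the analysis in [12], it offsets the weak convexity inequality of one projection by the strong convexity inequality of the other. The particular function, and the two constructions showing sharpness, are new to our knowledge.

Section 2 collects the facts we need about the two classes of sets. Section 3 describes the admissible starting points and shows that our restrictions cannot be relaxed. Convergence is proved in section 4. Sections 5 and 6 give the rates, and section 7 concludes.

## 2. Preliminaries.

We write $\mathbb B(c,\rho)$ for the closed ball with center $c$ and radius $\rho$, and $d_B(z)=d(z,B)$ for the distance from $z$ to $B$.

**Definition 2.1** ([19]). A nonempty set is *strongly convex with radius $r$* if it is an intersection of closed balls of radius $r$.

Such a set is also strongly convex with any larger radius.

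**Definition 2.2** ([10, 19]). A nonempty closed set $B$ is *weakly convex with radius $R$* if every $z$ with $d_B(z)<R$ has a unique nearest point $P_Bz$ in $B$.

Such sets are also called proximally smooth, uniformly prox-regular, or of reach at least $R$; see [11].

**Lemma 2.1** ([19]; see also [11]). *Let $A$ be strongly convex with radius $r$, and let $P_A(y+u)=y$. Then*

$$F(q):=2r\langle u,y-q\rangle-\|u\|\,\|y-q\|^2\ge0\qquad\forall q\in A. \tag{2.1}$$

For $u\ne0$, the function $F$ is nonnegative exactly on $\mathbb B(y-ru/\|u\|,r)$ and positive exactly on its interior.

**Lemma 2.2** ([10, Theorem 4.8(7)]). *Let $B$ be weakly convex with radius $R$, let $d_B(z)<R$, and put $x=P_Bz$ and $v=z-x$. Then*

$$2R\langle v,q-x\rangle\le\|v\|\,\|q-x\|^2\qquad\forall q\in B. \tag{2.2}$$

The scheme (1.2) commutes with translations and dilations. **From now on we take $R=1$.** The general statements follow by dividing all lengths by $R$.

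Adding two instances of (2.2) gives

$$(1-\tau)\|P_Bz-P_Bz'\|\le\|z-z'\|\qquad\text{if } d_B(z),d_B(z')\le\tau<1. \tag{2.3}$$

Hence $T$ is single-valued and continuous on $\{z:d_B(z)<1\}$. We shall also use the identity

$$\|(1-\theta)a+\theta b-c\|^2=(1-\theta)\|a-c\|^2+\theta\|b-c\|^2-\theta(1-\theta)\|a-b\|^2. \tag{2.4}$$

**Lemma 2.3** (cf. [19]). *Let $a,b\in B$, $\theta\in[0,1]$, and $m=(1-\theta)a+\theta b$. If $d_B(m)<1$, then $(1-d_B(m))^2\ge1-\theta(1-\theta)\|a-b\|^2$.*

*Proof.* We may assume $m\notin B$. Let $c=P_Bm+(m-P_Bm)/d_B(m)$. Then $\|m-c\|=1-d_B(m)$, and (2.2) gives $\|a-c\|\ge1$ and $\|b-c\|\ge1$. Now apply (2.4). ∎

## 3. Restrictions on $r$ and $z_0$.

### 3.1. Admissible starting points.

For $p\in A\cap B$ and $t=d_B(z)<1$, define

$$h_p(z):=\frac{\|z-p\|^2-t^2}{2(1-t)}\ge0,\qquad \Psi_p(z):=(1-h_p(z))\sqrt{1-t^2}\le1. \tag{3.1}$$

Let $\Psi(z):=\max_{p\in A\cap B}\Psi_p(z)$. The maximum is attained at any point of $A\cap B$ nearest to $z$. Our starting points will lie in

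$$\Omega:=\{z: d_B(z)<1,\ \Psi(z)>\sqrt\gamma\}. \tag{3.2}$$

Since $1-\gamma^2=\gamma$, every $z\in\Omega$ satisfies $d_B(z)<\gamma$.

**Lemma 3.1.** *Let $p\in A\cap B$, $t=d_B(z)<1$, and $x=P_Bz$.*

(i) *We have $\|x-p\|^2\le2h_p(z)$ and $\|2x-z-p\|^2\le t^2+2(1+t)h_p(z)$.*

(ii) *If $t\le\gamma$, then $\frac12\|z-p\|^2\le1-\Psi_p(z)\le\frac32\|z-p\|^2$.*

(iii) *If $\|z-p\|^2=3\theta^2-2\theta^3$ with $\theta\in[0,1)$, then $\Psi_p(z)\ge(1-\theta^2)^{3/2}$. In particular, $\Omega$ contains every $z$ with $d(z,A\cap B)<\rho_*$.*

*Proof.* Put the origin at $p$. By (2.2), $\|z\|^2\ge(1-t)\|x\|^2+t^2$, which is the first inequality in (i). The second follows from $\|2x-z\|^2=2\|x\|^2+2t^2-\|z\|^2$.

For (ii), write

$$1-\Psi_p(z)=\big(1-\sqrt{1-t^2}\big)+\frac{\|z\|^2-t^2}{2}\sqrt{\frac{1+t}{1-t}}.$$

The first term lies between $t^2/2$ and $t^2$, and the last square root lies between $1$ and $3$.

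For (iii), let $\rho=\|z\|<1$. Then

$$\Psi_p(z)=\frac{1-\rho^2+(1-t)^2}{2}\sqrt{\frac{1+t}{1-t}}.$$

For fixed $\rho$, the derivative of this expression in $t\in[0,1)$ has the sign of $3t^2-2t^3-\rho^2$. The minimum is thus attained at $t=\theta$, and it equals $(1-\theta^2)^{3/2}$. This exceeds $\sqrt\gamma$ exactly when $\theta<\theta_*$. ∎

### 3.2. Necessity of $r\le R$.

**Theorem 3.1.** *For every $r>1$ there are sets $A,B\subset\mathbb R^5$ and a point $p\in A\cap B$ with the following properties. The set $A$ is strongly convex with radius $r$, the set $B$ is a two-dimensional unit sphere, and every neighborhood of $p$ contains a nonconstant periodic orbit of (1.2) along which $x_k\notin A$.*

*Proof.* Identify $\mathbb R^5$ with $\mathbb C^2\times\mathbb R$, and let $G_\psi$ multiply both complex coordinates by $e^{i\psi}$. Take

$$B=\{(\xi,0,\zeta):|\xi|^2+\zeta^2=1\},\qquad p=(0,0,-1).$$

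The set $B$ is weakly convex with radius $1$.

Fix $\mu\in(0,1)$. Choose $N\ge2$ so large that $U=e^{2\pi i/N}$ and $\kappa=(1-\mu)|U-1|^2$ satisfy

$$r(\mu-2\kappa)>\mu(1+\kappa). \tag{3.3}$$

For small $\epsilon>0$ put $\ell=\sqrt{1-\epsilon^2}$, $G=G_{2\pi/N}$, and

$$z=\big((1-\mu)\epsilon,\ \sqrt{1-\mu^2}\,\epsilon,\ -(1-\mu)\ell\big),\qquad x=P_Bz=(\epsilon,0,-\ell).$$

Define

$$\begin{aligned}
y&=x+Gz-z=\big(\epsilon(\mu+(1-\mu)U),\ \epsilon\sqrt{1-\mu^2}\,(U-1),\ -\ell\big),\\
u&=x-Gz=\big(\epsilon(1-(1-\mu)U),\ -\epsilon\sqrt{1-\mu^2}\,U,\ -\mu\ell\big).
\end{aligned}$$

Then $y+u=2x-z$, and direct calculation gives

$$|y_1|^2+|y_2|^2=\epsilon^2(1+\kappa),\qquad \bar u_1y_1+\bar u_2y_2=\epsilon^2(\mu-\kappa),\qquad \|u\|=\mu+O(\epsilon^2).$$

Let $D=\mathbb B(y-ru/\|u\|,r)$. The function $F$ in (2.1) satisfies

$$\begin{aligned}
F(G_\psi y)&=2(1-\cos\psi)\,\epsilon^2\,[\,r(\mu-\kappa)-\|u\|(1+\kappa)\,],\\
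F(p)&=\epsilon^2\,[\,r(\mu-2\kappa)-\mu(1+\kappa)\,]+O(\epsilon^4).
\end{aligned}$$

By (3.3), for small $\epsilon$ the set $K=\bigcap_\psi G_\psi D$ contains the circle $C=\{G_\psi y:\psi\in\mathbb R\}$ and has $p$ in its interior. Also $x\notin D$, because

$$\langle u,y-x\rangle=\langle x,Gz-z\rangle-\tfrac12\|Gz-z\|^2<0.$$

Let $D_0=\mathbb B((0,0,r-1),r)$. As $\epsilon\to0$, the balls $G_\psi D$ tend uniformly to $D_0$ and the circle $C$ shrinks to $p$. For small $\epsilon$ we have $C\subset\operatorname{int}D_0$, since $r>1+\kappa$ gives $\|y-p\|^2<2r(1-\ell)$.

Now perform the construction for $\mu_j=2^{-j}$, $j\ge1$. By the preceding observations we can choose $\epsilon_j$ successively so small that $\|z^{(j)}-p\|\le2\mu_j$, and that $C_j\subset K_i$ and $C_i\subset K_j$ for all $i<j$. Then $A=\bigcap_jK_j$ is strongly convex with radius $r$, is invariant under every $G_\psi$, and contains $p$ and every $C_j$.

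Since $y^{(j)}\in A\subset D_j$, we have $P_A(y^{(j)}+u^{(j)})=y^{(j)}$. Hence $Tz^{(j)}=G_{2\pi/N_j}z^{(j)}$. As $T$ commutes with every $G_\psi$, the orbit of $z^{(j)}$ has period $N_j$ and stays in $\mathbb B(p,2\mu_j)$. Its projections onto $B$ avoid $A$. ∎

### 3.3. Optimality of the constants.

**Theorem 3.2.** *Let $B$ be the unit circle in $\mathbb R^2$, and let $\rho>\rho_*$. There are an intersection $A$ of two unit discs that meets $B$, and a point $z_0$ with $d(z_0,A\cap B)<\rho$, such that (1.2) enters a nonconstant $2$-cycle along which $x_k\notin A$. Likewise, the convergence asserted in Theorem 4.2 fails if $\sqrt\gamma$ in (3.2) is replaced by any smaller number.*

*Proof.* Use coordinates $z=(1-t)a$, where $0<t<1$ and $a=(\sin\phi,-\cos\phi)$. Let $p=(0,-1)$, and let $M$ be the reflection in the vertical axis. Then

$$\|z-p\|^2=t^2+2(1-t)(1-\cos\phi),\qquad \Psi_p(z)=\cos\phi\,\sqrt{1-t^2}. \tag{3.4}$$

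*Step 1: the cycle.* Fix $\mu\in(\gamma,1)$. For small $\epsilon>0$ put $\ell=\sqrt{1-\epsilon^2}$, $x=(\epsilon,-\ell)$, $z^*=(1-\mu)x$, and

$$y=x+Mz^*-z^*=((2\mu-1)\epsilon,-\ell),\qquad u=x-Mz^*=((2-\mu)\epsilon,-\mu\ell).$$

Let $D=\mathbb B(c,1)$, where

$$c=y-\frac{u}{\|u\|}=(-\vartheta,0)+O(\epsilon^2),\qquad \vartheta:=\frac{2(1-\mu^2)}{\mu}\,\epsilon,$$

and let $A=D\cap MD$. Since $c_1<0$, every point of $D$ with nonnegative first coordinate belongs to $A$. In particular $y\in A$, so $P_A(y+u)=y$ and $Tz^*=Mz^*$. By symmetry, $\{z^*,Mz^*\}$ is a $2$-cycle. We have $x\notin D$ because $\langle u,y-x\rangle<0$.

With $r=1$ in (2.1),

$$\begin{aligned}
F(p)&=\epsilon^2\big[2(2\mu-1)(2-\mu)-\mu-\mu(2\mu-1)^2\big]+O(\epsilon^4)\\
&=4\epsilon^2(1-\mu)(\mu^2+\mu-1)+O(\epsilon^4).
\end{aligned}$$

This is positive for small $\epsilon$, since $\mu>\gamma$. Hence $p\in A\cap B$. Moreover, $\Psi(z^*)\ge\ell\sqrt{1-\mu^2}$, and this bound tends to $\sqrt\gamma$ as $\mu\downarrow\gamma$ and $\epsilon\to0$. This proves the last assertion.

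*Step 2: a backward orbit.* Let $S(z)=z-P_Bz+P_D(2P_Bz-z)$. On compact subsets of $\{0<t<1\}$, this map is smooth in $(z,c)$ for $c$ near $0$, and it is the identity for $c=0$. Put $a'=(\cos\phi,\sin\phi)$. Since $2P_Bz-z=(1+t)a$, a first-order expansion gives

$$S(z)-z=\langle c,a\rangle a+\frac{t}{1+t}\langle c,a'\rangle a'+O(\|c\|^2). \tag{3.5}$$

By the implicit function theorem, $S$ has an inverse branch of the form

$$(t,\phi)\mapsto(t,\phi)+\vartheta\Big(-\sin\phi,\ \frac{t\cos\phi}{1-t^2}\Big)+O(\epsilon^2),$$

uniformly on such compact sets. This is a consistent one-step method, with step $\vartheta$, for

$$\dot t=-\sin\phi,\qquad\dot\phi=\frac{t\cos\phi}{1-t^2}. \tag{3.6}$$

The quantity $\cos\phi\sqrt{1-t^2}$ is constant along (3.6). Consider the solution starting at $(\mu,0)$, and define $\theta\in(0,\mu)$ by $(1-\theta^2)^3=1-\mu^2$. While $t\ge\theta$ we have $\cos\phi\ge\sqrt{1-\mu^2}$ and $\dot\phi\ge\theta\sqrt{1-\mu^2}$. Hence $t$ decreases to $\theta$ in a finite time $\sigma$. At that time $\cos\phi=1-\theta^2$, so $\|z-p\|^2=3\theta^2-2\theta^3$ by (3.4).

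Let $J=\lfloor\sigma/\vartheta\rfloor$. By the convergence theorem for one-step methods, for small $\epsilon$ the points $z^{(j)}=S^{-j}z^*$, $0\le j\le J$, exist and follow this solution within $O(\epsilon)$. Therefore

$$\|z^{(J)}-p\|^2\to3\theta^2-2\theta^3\qquad(\epsilon\to0). \tag{3.7}$$

Their coordinates satisfy $t_j\le\mu+O(\epsilon)$, and $\phi_j$ increases in $(0,\pi/2)$, so that $\sin\phi_j\ge\epsilon$. By (3.5), the first coordinate of $P_D(2P_Bz^{(j)}-z^{(j)})$ equals

$$\sin\phi_j-\vartheta\Big(\sin^2\phi_j+\frac{t_j}{1+t_j}\cos^2\phi_j\Big)+O(\epsilon^2)\ \ge\ (2\mu-1)\epsilon-O(\epsilon^2)>0.$$

This projection thus lies in $A$, and $Tz^{(j)}=Sz^{(j)}$. Consequently, (1.2) started at $z^{(J)}$ reaches $z^*$ after $J$ steps. Since $\theta\to\theta_*$ as $\mu\downarrow\gamma$, (3.7) completes the proof. ∎

## 4. Convergence analysis.

In sections 4–6 we assume $r\le1$. Then $A$ is an intersection of unit balls, and (2.1) holds with $r=1$.

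### 4.1. Some preparations.

For one iteration starting at $z$, write

$$x=P_Bz,\quad v=z-x,\quad t=\|v\|,\qquad y=P_A(x-v),\quad u=x-v-y,\quad s=\|u\|.$$

Then

$$e:=z-Tz=x-y=u+v,\qquad z_+:=Tz=y+v=x-u.$$

A subscript $+$ marks the quantities belonging to $z_+$. Since $x\in B$, we have

$$t_+\le\|z_+-x\|=s. \tag{4.1}$$

Throughout this subsection we fix $p\in A\cap B$, write $h=h_p(z)$, and assume

$$\Psi_p(z)\ge\sqrt{1-\tau^2},\qquad0\le\tau<\gamma. \tag{4.2}$$

We first bound the two normal vectors.

**Lemma 4.1.** *We have $t\le\tau$, $s<1$, and $\chi:=1-(1+s)t\ge1-\tau-\tau^2>0$.*

*Proof.* Let $c=1-h$. By (4.2), $\sqrt\gamma<c\le1$ and $t\le\tau$. With $\Delta=\tau^2-t^2$, (4.2) also gives $1-c^2\le\Delta/(1-t^2)$. Since $p\in A$, we have $s\le\|2x-z-p\|$. Lemma 3.1(i) now yields

$$s^2\le t^2+2(1+t)h\le t^2+\frac{2\Delta}{(1+c)(1-t)}\le t^2+3\Delta,$$

because $(1+\sqrt\gamma)(1-\gamma)>2/3$.

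If $t\le\frac12$, the first of these bounds gives $s^2\le\frac14+3(1-\sqrt\gamma)<1$. If $t\ge\frac12$, the last gives $s^2\le3\gamma^2-\frac12<1$. Finally,

$$(st)^2\le(\tau^2-\Delta)(\tau^2+2\Delta)\le(\tau^2+\Delta/2)^2,$$

and $\Delta/2\le\tau-t$. Hence $st+t\le\tau^2+\tau$. ∎

By (4.1), $t_+<1$, so $x_+$, $v_+$, and $h_+$ are well defined. Put

$$w:=x_+-x,\qquad Q:=(1+s)\|e\|^2-s(s^2-t_+^2)-(t-t_+)^2.$$

The next lemma plays the strong convexity of $A$ against the weak convexity of $B$.

**Lemma 4.2.** *We have $2(1-h_+)(1-t_+^2)-2(1-h)(1-tt_+)\ge Q$.*

*Proof.* The relations $z=x+v$, $x-v=y+u$, $z_+=y+v$, and $e=x-y$ give, for any choice of origin,

$$\|z_+\|^2+\|e\|^2=\|x\|^2+t^2-2\langle u,y\rangle, \tag{4.3}$$

$$2\|x\|^2+2t^2-\|z\|^2=\|y\|^2+s^2+2\langle u,y\rangle. \tag{4.4}$$

Put the origin at $p$. By (2.1), $s\|y\|^2\le2\langle u,y\rangle$, so (4.4) implies

$$2(1+s)\langle u,y\rangle\ge s\,(2\|x\|^2+2t^2-\|z\|^2)-s^3.$$

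Insert this in (4.3). Using $s<1$, $\|x\|^2\le2h$, and $\|z\|^2=t^2+2(1-t)h$, we obtain

$$(1+s)(\|z_+\|^2+\|e\|^2)\le(1-s)(\|x\|^2+t^2)+s\|z\|^2+s^3\le2h(1-st)+t^2+s^3.$$

Now substitute $\|z_+\|^2=t_+^2+2(1-t_+)h_+$. Since $h,h_+\ge0$ and $s\ge t_+$, we may replace $s$ by $t_+$ in the coefficients of $h_+$ and $h$. This gives

$$2h_+(1-t_+^2)\le2h(1-tt_+)+t^2-t_+^2+s(s^2-t_+^2)-(1+s)\|e\|^2,$$

which rearranges to the assertion. ∎

To show that $Q\ge0$, we compare two consecutive projections onto $B$.

**Lemma 4.3.** *We have*

$$Q\ge(1-t_+)\,\chi\,\|w\|^2 \tag{4.5}$$

*and*

$$\|e\|^2-s^2+t_+^2\ge-t\|w\|^2. \tag{4.6}$$

*Proof.* Since $u=-(w+v_+)$ and $e=v-v_+-w$,

$$s^2-t_+^2=\|w\|^2+2\langle w,v_+\rangle,\qquad \|e\|^2-s^2+t_+^2=\|v-v_+\|^2-2\langle w,v\rangle.$$

The second identity and (2.2) give (4.6). The two identities also give

$$Q=\|w\|^2+(1+s)\|v-v_+\|^2-2(1+s)\langle w,v\rangle+2\langle w,v_+\rangle-(t-t_+)^2. \tag{4.7}$$

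Write $v=t\nu$ and $v_+=t_+\nu_+$, where $\nu$ and $\nu_+$ are unit vectors, or zero when the corresponding length is zero. By (2.2),

$$\zeta:=\|w\|^2-2\langle w,\nu\rangle\ge0,\qquad \xi:=\|w\|^2+2\langle w,\nu_+\rangle\ge0.$$

Furthermore, $\|v-v_+\|^2=(t-t_+)^2+tt_+\|\nu-\nu_+\|^2$ and

$$\|\nu-\nu_+\|^2\ge2\langle w,\nu-\nu_+\rangle-\|w\|^2=\|w\|^2-\zeta-\xi.$$

Substituting in (4.7) and collecting terms, we get

$$Q\ge s(t-t_+)^2+(1-t_+)\chi\|w\|^2+(1+s)t(1-t_+)\zeta+t_+\chi\xi.$$

Every term on the right is nonnegative, so (4.5) follows. ∎

### 4.2. Convergence of (1.2).

The following estimate takes the place of Fejér monotonicity.

**Theorem 4.1.** *Let $r\le1$ and $p\in A\cap B$, and let $z$ with $d_B(z)<1$ satisfy (4.2). Then $d_B(Tz)\le\tau$ and*

$$\Psi_p(Tz)\ge\Psi_p(z)+\frac{1-\tau-\tau^2}{6}\,\|z-Tz\|^2. \tag{4.8}$$

*Proof.* By the arithmetic–geometric mean inequality,

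$$\sqrt{(1-t^2)(1-t_+^2)}\le1-tt_+-\tfrac12(t-t_+)^2.$$

As $1-h>0$, Lemma 4.2 therefore gives

$$2\sqrt{1-t_+^2}\,\big(\Psi_p(z_+)-\Psi_p(z)\big)\ge Q+(1-h)(t-t_+)^2. \tag{4.9}$$

The right-hand side is nonnegative by (4.5). Hence $\Psi_p(z_+)\ge\sqrt{1-\tau^2}$, and so $t_+\le\tau$.

By (4.6) and the definition of $Q$,

$$\|e\|^2\le Q+(t-t_+)^2+st\|w\|^2.$$

Lemma 4.1 gives $st\le\min\{t,1-t\}\le\frac12$, and we have $1-t_+>\frac14$. Thus $st\|w\|^2\le2Q/\chi$ by (4.5). Since $\chi\le1$ and $1-h>\frac13$,

$$\|e\|^2\le\frac3\chi\big(Q+(1-h)(t-t_+)^2\big).$$

Combining this with (4.9) and Lemma 4.1 proves (4.8). ∎

*Remark 4.1.* The distance $\|z_k-p\|$ need not decrease. Let $B$ be the unit circle and $A$ a small disc centered at $a\in B$, and take $p\in A\cap B$ with $p\ne a$. For small $t>0$ we have $T((1-t)a)=a$, while

$$\|a-p\|^2-\|(1-t)a-p\|^2=t\|a-p\|^2-t^2>0.$$

The function $\Psi_p$ is suggested by (3.6), of which it is a first integral. The golden ratio comes from the condition $\chi>0$, which reads $t+t^2<1$ when $s=t$.

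For $z_0\in\Omega$ we fix the constants

$$\tau:=\sqrt{1-\Psi(z_0)^2}<\gamma,\qquad\eta:=\frac{1-\tau-\tau^2}{6}>0. \tag{4.10}$$

Apply Theorem 4.1 inductively, taking $p$ to be a solution nearest to $z_k$. This shows that the sequence (1.2) is well defined, and that

$$z_k\in\Omega,\qquad d_B(z_k)\le\tau,\qquad\Psi(z_{k+1})\ge\Psi(z_k)+\eta\|e_k\|^2\qquad\forall k\ge0. \tag{4.11}$$

We can now prove the main result.

**Theorem 4.2.** *Let $A$ be strongly convex with radius $r\le1$, let $B$ be weakly convex with radius $1$, and let $A\cap B\ne\emptyset$. Suppose that $z_0\in\Omega$, which holds in particular if $d(z_0,A\cap B)<\rho_*$. Then the sequence $\{z_k\}$ generated by (1.2) converges to a fixed point $\bar z$ of $T$, and both $\{x_k\}$ and $\{y_k\}$ converge to $P_B\bar z\in A\cap B$.*

*Proof.* By (4.11), $\sum_k\|e_k\|^2<\infty$. The sequence $\{z_k\}$ is bounded, by Lemma 3.1(ii) and the compactness of $A$. Let $\bar z$ be a cluster point, and put $\bar x=P_B\bar z$, $\bar v=\bar z-\bar x$, and $\bar t=\|\bar v\|\le\tau$. By continuity $T\bar z=\bar z$, that is, $P_A(\bar x-\bar v)=\bar x$. In particular $\bar x\in A\cap B$.

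We first show that $x_k\to\bar x$ and $t_k\to\bar t$. Since $\Psi_{\bar x}(\bar z)=\sqrt{1-\bar t^2}>\sqrt\gamma$, some iterate satisfies $\Psi_{\bar x}(z_k)>\sqrt\gamma$. By Theorem 4.1, $\Psi_{\bar x}(z_k)$ is nondecreasing from then on, so it tends to $\sqrt{1-\bar t^2}$. Any other cluster point $\hat z$, with $\hat t=d_B(\hat z)$, therefore satisfies

$$\sqrt{1-\bar t^2}=(1-h_{\bar x}(\hat z))\sqrt{1-\hat t^2}.$$

This gives $\hat t\le\bar t$, and by symmetry $\hat t=\bar t$. Hence $h_{\bar x}(\hat z)=0$, and $P_B\hat z=\bar x$ by Lemma 3.1(i). Thus $x_k\to\bar x$ and $t_k\to\bar t$. Also $y_k=x_k-e_k\to\bar x$.

It remains to show that $\{z_k\}$ converges. Put the origin at $\bar x$, so that $\bar z=\bar v$ and $\|z_k\|\to\bar t$. Applying (2.1) and (2.2) at $\bar x$ gives

$$\langle\bar v,z_{k+1}-z_k\rangle=\langle\bar v,y_k\rangle-\langle\bar v,x_k\rangle\ge\frac{\bar t}{2}\big(\|y_k\|^2-\|x_k\|^2\big).$$

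By (4.3), (4.4), and (4.6),

$$\begin{aligned}
\|y_k\|^2-\|x_k\|^2&=\|z_{k+1}\|^2-\|z_k\|^2+t_k^2-s_k^2+\|e_k\|^2\\
&\ge(\|z_{k+1}\|^2-t_{k+1}^2)-(\|z_k\|^2-t_k^2)-\|w_k\|^2.
\end{aligned}$$

The bounded sequence

$$a_k:=\langle\bar v,z_k\rangle-\frac{\bar t}{2}(\|z_k\|^2-t_k^2)$$

thus satisfies $a_{k+1}\ge a_k-\|w_k\|^2$. By (2.3), $\sum_k\|w_k\|^2<\infty$, so $\{a_k\}$ converges. Since $\|z_k\|^2-t_k^2\to0$, the sequence $\langle\bar v,z_k\rangle$ converges too. Its limit is $\bar t^2$, because $\bar v$ is a cluster point of $\{z_k\}$. Therefore

$$\|z_k-\bar v\|^2=\|z_k\|^2-2\langle\bar v,z_k\rangle+\bar t^2\to0.\qquad∎$$

*Remark 4.2.* If $r\le R$ and $\operatorname{diam}A<\rho_*R$, then every $z_0\in A$ is admissible. This is the case whenever $r\le0.28R$. For such consistent problems, a valid starting point can be chosen without any knowledge of a solution.

## 5. Rate of asymptotic regularity.

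Since $d(x_k,A)\le\|z_k-Tz_k\|$, the residual also bounds the infeasibility of $x_k\in B$.

**Theorem 5.1.** *Under the assumptions of Theorem 4.2, and with $\eta$ as in (4.10),*

$$\min_{0\le i\le k}\|z_i-Tz_i\|^2\le\frac{3\,d^2(z_0,A\cap B)}{2\eta\,(k+1)}\qquad\forall k\ge0.$$

*Moreover, the left-hand side is $o(1/k)$.*

*Proof.* By (4.11) and Lemma 3.1(ii),

$$\eta\sum_{i\ge0}\|e_i\|^2\le1-\Psi(z_0)\le\tfrac32\,d^2(z_0,A\cap B).$$

This proves the bound. The minimum in question is nonincreasing in $k$ and summable, so it is $o(1/k)$. ∎

*Remark 5.1.* If $d(z_0,A\cap B)\le R/2$, then Lemma 3.1(iii) gives $\Psi(z_0)\ge(8/9)^{3/2}$, and hence $3/(2\eta)<60$. The bound then depends neither on the dimension nor on the way the sets meet. Unlike the corresponding rate for functions in [12], it concerns the best iterate and not the last.

## 6. Linear convergence rate.

In [12], linear convergence is derived from an assumption of metric subregularity. Here that property holds on all of $\Omega$, with an explicit modulus, as soon as $B$ meets the interior of $A$.

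**Lemma 6.1.** *Let $r\le1$, and suppose that $\mathbb B(q,\delta)\subset A$ for some $q\in B$ and $\delta>0$. Then*

$$d(z,A\cap B)\le\frac{30}{\delta}\,\|z-Tz\|\qquad\forall z\in\Omega.$$

*Proof.* Note that $\delta\le1$, and let $\varepsilon=\|e\|$. Lemma 3.1(ii) gives $d(z,A\cap B)<1$, so we may assume $\varepsilon\le\delta/30$. Put the origin at $q$. Then $\|y\|\le2$ and $\|x\|\le2.1$.

We first bound $t$. If $u\ne0$, Lemma 2.1 gives $\mathbb B(0,\delta)\subset\mathbb B(y-u/s,1)$, so $\|y-u/s\|^2\le1-\delta$. Hence

$$s\delta\le2\langle u,y\rangle-s\|y\|^2,$$

and this also holds for $u=0$. Add the inequality $0\le2\langle v,x\rangle+t\|x\|^2$ from (2.2). Using $u=e-v$, $x=y+e$, $s\ge t-\varepsilon$, and $t<\gamma$, we obtain

$$s\delta\le2\langle e,y+v\rangle+t(\|x\|^2-\|y\|^2)+\varepsilon\|y\|^2\le(8+6.1\,t)\,\varepsilon\le12\varepsilon.$$

Thus $t\le s+\varepsilon\le13\varepsilon/\delta$.

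Next we find a solution near $x$. Let $\theta=3\varepsilon/\delta\le\frac1{10}$ and $m=(1-\theta)x$, so that $d_B(m)\le\theta\|x\|<1$. If $\mathbb B(c,1)\supset A$, then $\|x-c\|^2\le1+3\varepsilon$ and $\|c\|^2\le1-\delta$. By (2.4) and Lemma 2.3,

$$\|m-c\|^2\le1+3\varepsilon-\theta\delta-\theta(1-\theta)\|x\|^2\le(1-d_B(m))^2.$$

Hence $\|P_Bm-c\|\le1$ for every such ball, and $P_Bm\in A\cap B$. Finally,

$$\|z-P_Bm\|\le t+2\theta\|x\|\le26\varepsilon/\delta.\qquad∎$$

**Theorem 6.1.** *Under the assumptions of Theorem 4.2, suppose that $\mathbb B(q,\delta)\subset A$ for some $q\in B$ and $\delta>0$. Then*

$$d^2(z_k,A\cap B)\le3\Big(1-\frac{\eta\delta^2}{1350}\Big)^k d^2(z_0,A\cap B)\qquad\forall k\ge0,$$

*and $\{z_k\}$ converges R-linearly to a point of $A\cap B$.*

*If $r<1$ and $A\cap B$ contains two points at distance $l>0$, then the additional assumption holds with $\delta=\frac{l^2}{8}\big(\frac1r-1\big)$.*

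*Proof.* Let $E_k=1-\Psi(z_k)$. By (4.11), Lemma 6.1, and Lemma 3.1(ii),

$$E_{k+1}\le E_k-\frac{\eta\delta^2}{900}\,d^2(z_k,A\cap B)\le\Big(1-\frac{\eta\delta^2}{1350}\Big)E_k.$$

Another application of Lemma 3.1(ii) gives the stated bound. Since $\|z_{k+1}-z_k\|^2\le E_k/\eta$, the sequence converges R-linearly.

For the last assertion, let $m$ be the midpoint of the two points, and put $\varphi(\rho)=\rho-\sqrt{\rho^2-l^2/4}$. We have $d_B(m)\le l/2\le r<1$, so Lemma 2.3 gives $d_B(m)\le\varphi(1)$. By (2.4), every ball of radius $r$ that contains $A$ also contains $\mathbb B(m,\varphi(r))$. Hence

$$\mathbb B\big(P_Bm,\ \varphi(r)-\varphi(1)\big)\subset A.$$

Integrating $-\varphi'(\rho)\ge l^2/(8\rho^2)$ over $(r,1)$ shows that $\varphi(r)-\varphi(1)\ge\delta$. ∎

*Remark 6.1.* Under the assumptions of Theorem 6.1 the sets are transversal. An asymptotic linear rate could therefore also be deduced by combining Theorem 4.2 with [17, Theorem 4.3]. The estimate above holds from the first iteration, and its factor is explicit.

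## 7. Conclusions.

The principle that strong convexity compensates for weak convexity in the DRSM carries over from functions to sets. The comparison of moduli becomes the condition $r\le R$, and the bound on the proximal parameter becomes a bound on the starting point. For the scheme (1.2) on consistent problems, we have shown that $r\le R$ is exactly the condition under which a convergence radius depending only on $r$ and $R$ exists. The largest radius valid for all $r\le R$ is $\rho_*R$.

Three questions remain open. Our extremal example has $r=R$, and the best radius for a fixed ratio $r/R<1$ may be larger. Our proof also relies on the inequality $t_+\le s$, which is specific to (1.2), so it covers neither the relaxed scheme nor the scheme that projects onto $A$ first. Finally, we do not know whether the rate in Theorem 5.1 holds for the last iterate.
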